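# DIRECT ESTIMATES OF A MODE PARAMETER AND OF ENTROPY UNDER MINIMAL SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Grenander's direct estimate of the mode uses inverse $p$th powers of spacings as weights. For fixed $p$ it estimates the mean of the density proportional to $f^{p+1}$. We study its nearest neighbour form in $R^d$ for $p\ge1$, and the related estimates of $\int f^{p+1}$, $p>0$, and of entropy. For $d\ge4$ several neighbour orders are combined linearly.

Assume a moment condition and a Sobolev condition of order $s<\min([d/4]+1,d/2)$ on the smooth truncations of $f$. Then the bias is $O(n^{-2s/d})$, with an extra logarithm for entropy. With fixed neighbour orders exceeding $2p$, the estimates are asymptotically normal about the true value for $s\ge d/4$ ($s>d/4$ for entropy). Suitable averages over slowly growing orders are efficient for $s>d/4$.

For $s<d/4$ no estimate attains the rate $n^{-1/2}$ uniformly. In that range the direct estimates are minimax up to logarithmic factors, for entropy and for non-integer $p$.

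**1. Introduction.** For an ordered sample $x_1<\dots<x_n$ from a density $f$, Grenander [9] proposed

$$M^*_{p,k}=\frac{\frac12\sum(x_{\nu+k}+x_\nu)(x_{\nu+k}-x_\nu)^{-p}}{\sum(x_{\nu+k}-x_\nu)^{-p}}.$$

Under regularity conditions, and for $1<p<k$, he proved it consistent for

$$M_{p+1}=\int xf^{p+1}\Big/\int f^{p+1},$$

which approaches the mode as $p$ grows. He conjectured asymptotic normality for $k>2p$, asked for the bias and standard deviation, and left optimality aside. The limit theory for smooth densities on the line is due to Hall [10].

The denominator has multivariate relatives in the nearest neighbour estimates of Shannon and Rényi entropy [12], [14]. Their fluctuations about the mean are well understood [4], [17], and the difficulty is the bias; see [7], [11]. The best efficiency results known to us are those of Berrett, Samworth and Yuan [3] and of Berrett and Samworth [2]. They expand the bias at each point and cancel the leading terms by weights, as in [18]. For Hölder smoothness $s$ this leaves a remainder of order $n^{-s/d}$, so that $s>d/2$ is required.

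The estimation problem itself has the threshold $d/4$ [5], [6]. That threshold has been reached indirectly, by correcting a preliminary density estimate with $U$-statistics [6], [13].

We show that the direct estimates also reach it. After integration over the sample space their bias is quadratic in the roughness of $f$, so its exponent doubles. For $\int f^2$ such a doubling is familiar [5], [8]. Here the statistic is not a polynomial, its bandwidth varies with $f$, and $f$ may vanish, jump or be unbounded. We deal with this by treating each level of $f$ separately, in the manner of Maz'ya's truncation method.

The resulting condition is simple in low dimensions. For $d\le3$, $p>0$ and $k>2p$, the estimate of $\int f^{p+1}$ is asymptotically normal about the true value whenever $f^{(2p+1)/4}$ has $d/4$ derivatives in $L^2$. On the line, Grenander's conjecture follows for $p>1$ and every bounded unimodal density. Throughout, $p$ is fixed, so the location parameter estimated is $M_{p+1}$ and not the mode itself.

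**2. The estimates.** Let $X_1,\dots,X_n$ be independent with density $f$ on $R^d$. Put $q=p+1$, and let $\varphi(t)=t^p$ for $p>0$ and $\varphi(t)=\log t$ for $p=0$.

Let $U$ be the centred ball of volume one. For $d=1$ we also allow $U=[0,1]$, which gives spacings. Let $V_{ij}$ be the least $v$ such that $X_i+v^{1/d}U$ contains $j$ other observations, with $V_{ij}=\infty$ if there is no such $v$. With $\beta_j$ a Beta$(j,n-j)$ variable, put

$$Y_{ij}=V_{ij}^{-p}/E\beta_j^{-p}\quad(p>0),\qquad Y_{ij}=E\log\beta_j-\log V_{ij}\quad(p=0).$$

We estimate $T(w)=\int wf\varphi(f)$ and $M_q$ by

$$T_n(w)=n^{-1}\sum_{i=1}^nw(X_i)\sum_{j=k}^K\alpha_jY_{ij},\qquad M^*=T_n(x)/T_n(1).$$

Let $N=[d/4]+1$. The weights $\alpha_j$ vanish outside $[k,K]$ and satisfy

$$\sum\alpha_j=1,\qquad\sum\alpha_j\frac{\Gamma(j-p+2l/d)}{\Gamma(j-p)}=0\quad(1\le l<N),\tag{1}$$

$$k>2p,\qquad K\le C_0k,\qquad\sum_j|\alpha_{j+1}-\alpha_j|\le C_0/k.\tag{2}$$

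For $p=0$ the equations (1) are those of [3]. When $d\le3$ one may take $K=k$ and $\alpha_k=1$. In general (1) is solvable for every $k>2p$ and some $K$, because the gamma ratios have different orders of growth. Any such fixed weights satisfy (2) for some $C_0$.

To keep $C_0$ bounded as $k\to\infty$, take $\alpha_j$ constant on each block $2^{i-1}k\le j<2^ik$, $1\le i\le N$. After scaling, (1) then tends to a nonsingular Vandermonde system.

Three cases will be treated together. Each comes with an auxiliary function $W$.

- Case A: $p>0$ and $w=W=1$.
- Case B: $p\ge1$, $w$ is affine, and $W=(1+|x|^2)^{1/2}$.
- Case C: $p=0$, $w=W=1$, and $U$ is the ball.

Fix $0<s<s_0=\min(N,d/2)$ and write $|v|_s^2=\int|\xi|^{2s}|\hat v(\xi)|^2d\xi$. Fix a smooth function $\chi$ that is $0$ on $[0,1]$ and $1$ on $[2,\infty)$, with $\chi'>0$ in between. Our assumptions are the following.

(I) $\displaystyle\mathcal E_s(f)=\int_0^\infty t^{\,q-2s/d}\,\big|W^{1/2}\chi(f/t)\big|_s^2\,\frac{dt}t<\infty.$

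(II) In Cases A and B, $\int W^2f^{2p+1}<\infty$. In Case C, $\int(|x|^\epsilon+f^\epsilon)f<\infty$ for some $\epsilon>0$.

Positive constants $c,C$ may depend on $d,p,s,w,\chi,\epsilon,C_0$ and on upper bounds for these integrals. We assume $n\ge Ck$.

The following standard inequalities will be used; see [1], [16]. Put $\gamma=1-2s/d$. For $v\in L^2$,

$$\|v\|_{2/\gamma}+\big\||x|^{-s}v\big\|_2\le C|v|_s.\tag{3}$$

If also $|v|\le C$, and $G$ is smooth with $G(0)=0$, then

$$|G(v)|_s\le C|v|_s,\qquad\|D^iv\|_{2N/i}\le C\|D^Nv\|_2^{i/N}\quad(1\le i\le N).\tag{4}$$

Four remarks explain the scope of (I).

(a) Let $s<1$, $W=1$ and $a=q/2-s/d$. For $y,z\ge0$, the integral $\int t^{2a}[\chi(y/t)-\chi(z/t)]^2dt/t$ lies between two constant multiples of $(y^a-z^a)^2$. Also $|v|_s^2$ is a multiple of $\iint|v(x)-v(y)|^2|x-y|^{-d-2s}$. Hence $\mathcal E_s(f)$ is equivalent to $|f^a|_s^2$.

(b) If $p>0$ and $s=d/4$, then (I) implies (II). Indeed $Wf^{p+1/2}$ is a multiple of $\int t^{p+1/2}W\chi(f/t)^2dt/t$. Its $L^2$ norm is at most $C\mathcal E_{d/4}(f)$, by Minkowski's inequality and (3).

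(c) Let $d=1$ and $p>1$, and let $f$ be bounded and unimodal. In Case B the function $v=W^{1/2}\chi(f/t)$ is supported in $|x|\le C/t$ and has total variation at most $Ct^{-1/2}$. Therefore $\|v(\cdot+h)-v\|_2^2\le Ct^{-1}\min(|h|,1/t)$, and $|v|_s^2\le Ct^{2s-2}$. So (I) and (II) hold for every $s<1/2$. The same argument covers the densities of [9], which are positive and continuously differentiable with monotone tails.

(d) Let $f$ be bounded with a finite moment of order greater than $d$. Suppose that for some $\beta>d/4$ the Hölder $C^\beta$ norm of $\chi(f/t)$ is $O(t^{-\delta})$ for every $\delta>0$. Then $|\chi(f/t)|_s^2\le Ct^{-2\delta}\operatorname{vol}\{f>t\}$ for $s<\beta$. Since $\int f^a<\infty$ for some $a<1/2$, conditions (I) and (II) hold in Cases A and C with some $s>d/4$. These are essentially the conditions of [3], with $d/4$ in place of $d/2$.

**3. Two inequalities.** Write $A_rF(x)=\int_UF(x+rz)\,dz$, and put

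$$[v]_r^2=\int|\xi|^{2s}\min(1,|r\xi|)^{2(N-s)}|\hat v(\xi)|^2d\xi.$$

If $|v|_s<\infty$, then $[v]_r\le|v|_s$, and $[v]_r$ decreases to zero with $r$.

In this section $\Phi$ vanishes on $(-\infty,\frac12]$, is constant on $[2,\infty)$, and has derivatives up to order $2N+1$ bounded by $C$. Further, $\mu$ is a signed measure on $[0,1]$ of variation at most $C$, with

$$\int\lambda^{2l}\mu(d\lambda)=0,\qquad0\le l<N.\tag{5}$$

Let $0<r\le R\le\infty$ with $r$ finite, and let $\eta$ satisfy $|D^i\eta|\le CR^{-i}$ for $0\le i\le N$. When $R=\infty$ we take $\eta=1$. For $v\in L^2$ with $|v|\le C$ consider

$$I(\lambda,v)=\int\eta\,G(v,A_{\lambda r}v)\,dx,\qquad G(a,b)=(\tfrac1{16}+a)\,\Phi(\tfrac1{16}+b).$$

Note that $G(a,b)=0$ for $b\le\frac14$.

Split $v=g+e$ by a smooth Fourier cutoff, so that $\hat g$ is supported in $|r\xi|\le2$ and $\hat e$ in $|r\xi|\ge1$. Then $|g|\le C$. With $\Xi=\|D^Ng\|_2+R^{-N}\|g\|_2$ we have

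$$\|e\|_2+r^N\Xi\le C\{r^s[v]_r+(r/R)^N\|v\|_2\}.$$

Abbreviate $A_{\lambda r}$ to $A$. For $1\le i\le N$, a *factor of order $i$* will mean either an $i$th derivative of $g$ convolved with a measure of variation at most $C$, or $D^i\eta\cdot1\{|Ag|>\frac14\}$. By (4) and Chebyshev's inequality, such a factor has $L^{2N/i}$ norm at most $C\Xi^{i/N}$. By Hölder's inequality, a product of total order $N$ has $L^2$ norm at most $C\Xi$. A product of total order $2N$ has $L^1$ norm at most $C\Xi^2$.

First we remove $e$. Taylor's formula gives

$$I(\lambda,v)-I(\lambda,g)=\int eh+O(\|e\|_2^2),\qquad h=\eta G_a(g,Ag)+A^*[\eta G_b(g,Ag)].$$

Here subscripts denote partial derivatives and $A^*$ is the adjoint of $A$. The product bound gives $\|D^Nh\|_2\le C\Xi$. Since $e$ has no low frequencies, $|\int eh|\le Cr^N\Xi\|e\|_2$.

Next differentiate $I(\lambda,g)$ $2N$ times in $\lambda$. Each resulting term is $r^{2N}$ times the integral of a product of $\eta$, a derivative of $G$, and averaged derivatives of $g$ of total order $2N$. At most one of the latter has order above $N$, and we integrate by parts until its order is $N$. The product bound then gives

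$$|\partial_\lambda^{2N}I(\lambda,g)|\le Cr^{2N}\Xi^2.$$

If $U$ is the ball, $I(\lambda,g)$ is even in $\lambda$, so $\mu$ annihilates its Taylor polynomial of degree $2N-1$. If $U=[0,1]$, then $N=1$ and $2s_0=1$, and a linear term remains. Its coefficient is

$$\tfrac r2\int\eta\,G_b(g,g)g'=-\tfrac r2\int\eta'(x)\int_0^{g(x)}G_b(a,a)\,da\,dx=O(rR^{-1}\|g\|_2^2).$$

Together these bounds give

LEMMA 1. *Under the above conditions,*

$$\Big|\int I(\lambda,v)\,\mu(d\lambda)\Big|\le C\{r^{2s}[v]_r^2+(r/R)^{2s_0}\|v\|_2^2\}.$$

To apply this to an unbounded integrable function $F\ge0$ we truncate it. Choose a smooth nondecreasing $H$ that equals $\frac1{16}$ near zero, the identity on $[\frac18,8]$, and $9$ on $[10,\infty)$. We also require $H(y)\ge y$ for $y\le\frac18$ and $H(y)\le y$ for $y\ge8$. Put $\tilde F=H(F)$ and $F^\circ=\min(F,\tilde F)$. The truncation error is

$$E_\rho=F\Phi(A_\rho F)-\tilde F\Phi(A_\rho\tilde F)-\Phi(2)(F-F^\circ),$$

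and $E_0=0$. Write $\chi_j=\chi(2^{-j}F)$.

For $\rho>0$, tile $R^d$ by cubes $Q$ of side $c\rho$, with $c$ small. Let $Q^*$ be the concentric cube of side $C\rho$, large enough to contain $Q+\rho U$. Let $b_Q(v)$ be the distance in $L^{2/\gamma}(Q^*)$ from $v$ to the polynomials of degree less than $N$. Then

$$\sum_Qb_Q(v)^2\le C[v]_\rho^2.\tag{6}$$

To see this, scale to $\rho=1$ and split $v=g+e$ as before. The Sobolev–Poincaré inequality gives $b_Q(g)\le C\|D^Ng\|_{L^2(Q^*)}$. If $\zeta_Q$ are translates of a smooth cutoff, equal to one on $Q^*$, then

$$\sum b_Q(e)^2\le C\sum\|\zeta_Qe\|_{H^s}^2\le C\|e\|_{H^s}^2.$$

The last inequality is clear for integer $s$, and follows in general by interpolation. This proves (6).

Moreover, if $v$ equals a constant $a$ on a fixed fraction of $Q^*$, then

$$\|v-a\|_{L^{2/\gamma}(Q^*)}\le Cb_Q(v).\tag{7}$$

The reason is that the norm of a polynomial of bounded degree on $Q^*$ is at most a constant times its norm on any such subset.

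Now put $\Psi=\Phi-\Phi(2)$ and write $E_\rho=E'+E''$, where

$$E'=(F-F^\circ)\Psi(A_\rho F)+F^\circ[\Psi(A_\rho F)-\Psi(A_\rho F^\circ)],$$

$$E''=F^\circ\Phi(A_\rho F^\circ)-\tilde F\Phi(A_\rho\tilde F).$$

If the set $\{x\in Q:A_\rho F(x)\le2\}$ is not empty, it lies in $x+\rho U$ for one of its own points $x$. For spacings, take its leftmost point. The integral of $F$ over this set is therefore at most $2\rho^d$. It follows that

$$\int_Q|E'|\le C\min\Big(\rho^d,\int_{Q^*}(F-F^\circ)\Big)\le C\sum_{j\ge2}\min(\rho^d,2^jm_j),$$

where $m_j=\operatorname{vol}(Q^*\cap\{F\ge2^{j+1}\})$.

If $E'(x)\ne0$ for some $x\in Q$, then $A_\rho F^\circ(x)\le2$. Thus $F\le4$ on at least half of $x+\rho U$, and all $\chi_j$ with $j\ge2$ vanish there. By (7), $m_j^\gamma\le Cb_Q(\chi_j)^2$. Consequently

$$\min(\rho^d,2^jm_j)\le\rho^{2s}(2^jm_j)^\gamma\le C\rho^{2s}2^{j\gamma}b_Q(\chi_j)^2.$$

For the other term, $\int_Q|E''|\le C\operatorname{vol}(Q^*\cap\{F<\frac18\})$. If $E''(x)\neq0$, then $A_\rho\tilde F(x)>\frac12$, so $F>\frac14$ on at least $1/36$ of $x+\rho U$. There $\chi_{-3}=1$, and (7) bounds the last volume by $C\rho^{2s}b_Q(\chi_{-3})^2$. Summing over $Q$ with (6), we obtain

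LEMMA 2. *Let $\theta=1$ on the $C\rho$-neighbourhood of the support of $\eta$. Then*

$$\int|\eta E_\rho|\le C\rho^{2s}\sum_{j\ge-3}2^{j\gamma}[\theta\chi_j]_\rho^2.$$

*For any $j_0\ge2$, the total contribution of the terms $j\ge j_0$ may be replaced by $C\int F\,1\{F\ge2^{j_0}\}$.*

**4. The bias.** For $0<u<1$ let $v_u(x)$ be the least $v$ such that $x+v^{1/d}U$ has probability $u$, or $\infty$ if there is none. Put $f_u=u/v_u$ and $f_0=f$. Then

$$f_u(x)\ge t\iff A_rf(x)\ge t,\quad\text{where }r^d=u/t.\tag{8}$$

Given $X_i=x$, the volume $V_{ij}$ is distributed as $v_{\beta_j}(x)$.

We begin with moment bounds. If $\mathcal M$ is the centred maximal operator, then $f_u\le2\mathcal Mf$. In Cases A and B,

$$\int W^2f\,(\mathcal Mf)^{2p}\le C.\tag{9}$$

In Case A this is the maximal theorem. For Case B choose smooth compactly supported cutoffs $0\le\theta_m\le1$. Take $\theta_0=1$ on $|x|\le4$. For $m\ge1$ take $\theta_m(x)=\theta(2^{-m}x)$, where $\theta=1$ on $\frac14\le|x|\le4$ and $\theta$ vanishes near zero. On the $m$th dyadic shell, $\mathcal Mf\le\mathcal M(\theta_mf)+C2^{-md}$. Since $pd\ge1$, summation over the shells gives (9).

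In Case C, for $0\le u<1$ and $0<t<1$,

$$P(f_u(X)>1/t)\le Ct^c,\qquad P(f_u(X)<t)\le Ct^c/(1-u).\tag{10}$$

The first bound follows from $\int f(\mathcal Mf)^\epsilon\le C$. For the second put $R=t^{-1/(2d)}$, so that $P(|X|>R)\le Ct^c$. The case $u=0$ is then immediate. For $u>0$ we may assume $P(|X|>R)<1-u$.

If $f_u(x)<t$ for some $|x|\le R$, the radius $r$ in (8) is then at most $CR$. Cover $|x|\le R$ by $C(R/r)^d$ cubes of side $cr$. Every cube that meets $\{f_u<t\}$ has probability less than $u$. Their total probability is at most $CR^dt=Ct^{1/2}$, which proves (10). These bounds justify the changes of order of integration below.

Put $J(u)=\int wf[\varphi(f_u)-\varphi(f)]$. Then

$$ET_n(w)-T(w)=\sum\alpha_jEJ(\tilde\beta_j),\qquad\tilde\beta_j\sim\text{Beta}(j-p,n-j).$$

In distribution $\tilde\beta_j=b_j\tilde\beta_K$, where $b_j\sim\text{Beta}(j-p,K-j)$ is independent of $\tilde\beta_K$, and $b_K=1$. Let $\mu$ be the sum of $\alpha_j$ times the law of $b_j^{1/d}$, minus a unit mass at zero. By (1) it satisfies (5). Since $J(0)=0$, the bias equals $E\int J(\lambda^d\tilde\beta_K)\mu(d\lambda)$.

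Let $\pi$ be the density of $n\tilde\beta_K$. Differentiation of the beta density shows that $(1+z^2)z^{l+1}|\pi^{(l)}(z)|\le Ck^C$ for $l\le2N$. A smooth dyadic partition of unity therefore gives

$$|ET_n(w)-T(w)|\le Ck^C\sum_{i\in\mathbb Z:\ 2^i\le2n}\min(1,4^{-i})\,B(2^i/n),\tag{11}$$

where

$$B(u)=\sup_\omega\Big|\iint J(\lambda^duy)\,\omega(y)\,dy\,\mu(d\lambda)\Big|.$$

The supremum is over $\omega$ supported in $[\frac12,2]\cap(0,1/u]$ with derivatives up to order $2N$ bounded by one.

Write $\varphi(a)-\varphi(b)=\int(1\{a\ge t\}-1\{b\ge t\})\varphi'(t)dt$, use (8), and substitute $ty$ for $t$. Apart from a constant factor, the double integral becomes

$$\int_0^\infty t^q\,\frac{dt}t\int\mu(d\lambda)\int wF\,[\Phi(A_{\lambda r}F)-\Phi(F)]\,dx,\tag{12}$$

with

$$F=f/t,\qquad r=(u/t)^{1/d},\qquad\Phi(z)=\int_0^zy^p\omega(y)\,dy.$$

At each level $t$ the radius no longer depends on $x$, so Section 3 applies.

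By splitting $H'$ with a partition of unity, we can write $H(y)-\frac1{16}$ as a finite sum $\sum G_i(\chi(y/t_i))$. Here the $G_i$ are smooth and $G_i(0)=0$. Given a cutoff $\theta$, put $v=\sum G_i(\theta\chi(F/t_i))$. Then $\tilde F=\frac1{16}+v$ wherever $\theta=1$, and by (4)

$$|v|_s\le C\sum|\theta\chi(F/t_i)|_s.$$

If $\theta=1$ within distance $Cr$ of the support of $\eta$, we have

$$\int\eta F[\Phi(A_{\lambda r}F)-\Phi(F)]=I(\lambda,v)-I(0,v)+\int\eta E_{\lambda r}.$$

In Case A take $\eta=\theta=1$ and apply Lemmas 1 and 2. Lemma 1 contributes at most $Cu^{2s/d}\mathcal E_s(f)$ to (12). The $j$th term of Lemma 2 contributes at most a constant times

$$u^{2s/d}\,2^{j\gamma}\int t^{p+\gamma}|\chi(2^{-j}f/t)|_s^2\,\frac{dt}t=u^{2s/d}\,2^{-jp}\,\mathcal E_s(f).\tag{13}$$

These terms are summable, so $B(u)\le Cu^{2s/d}$. For fixed $t$, the radius $r$ and all the brackets $[\,\cdot\,]_r$ tend to zero with $u$. Dominated convergence then gives $B(u)=o(u^{2s/d})$.

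In Case B write $w=\sum_{m\ge0}2^m\eta_m$. Here $\eta_0$ is supported in $|x|\le2$, the other $\eta_m$ are supported in $2^{m-1}\le|x|\le2^{m+1}$, and $|D^i\eta_m|\le C2^{-mi}$. We use the localization inequality

$$\sum_m2^m|\theta_mg|_s^2\le C|W^{1/2}g|_s^2.\tag{14}$$

It follows from Leibniz' rule and Hardy's inequality in (3), applied to $W^{1/2}g$ and its derivatives. Indeed the functions $\kappa_m=2^{m/2}W^{-1/2}\theta_m$ have bounded overlap and satisfy $|D^i\kappa_m|\le CW^{-i}$. If $s$ has a fractional part $\sigma>0$, one also uses the double integral in remark (a) and the bound

$$\sum_m\int|\kappa_m(x)-\kappa_m(y)|^2|x-y|^{-d-2\sigma}dx\le C|y|^{-2\sigma}.$$

When $r\le c2^m$, apply the lemmas with $\eta_m$, $\theta_m$ and $R=2^m$. By (3), $\|v\|_2^2\le CR^{2s}|v|_s^2$. The additional term in Lemma 1 is therefore at most $Cr^{2s}(r/R)^{2s_0-2s}|v|_s^2$. By (14), the argument for Case A goes through after summation over $m$.

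When $r>c2^m$ we have $t\le Cu2^{-md}$, and we only use that $\Phi$ is bounded. These levels contribute at most

$$C\sum_m2^m(u2^{-md})^pP(X\in\operatorname{supp}\eta_m)\le Cu^p.$$

Since $p\ge1>2s/d$, both conclusions about $B(u)$ hold in Case B.

In Case C the series (13) must be cut off. For $u>\frac14$, (10) gives $B(u)\le C$. Let $u\le\frac14$ and let $L$ be a large constant. By (10), the levels $t<u^L$ contribute $O(u)$.

For $t\ge u^L$, use the last part of Lemma 2 with the least $j_0\ge2$ such that $2^{j_0}t\ge u^{-L}$. Only $O(\log(1/u))$ terms of type (13) remain. The replacement term contributes at most

$$C\int_{f\ge u^{-L}}f\log(f/u^L)\le Cu.$$

Thus $B(u)\le Cu^{2s/d}\log(4/u)$. Inserting the bounds for $B$ in (11), we arrive at

THEOREM 1. *Assume (1), (2), (I) and (II). In Cases A and B,*

$$|ET_n(w)-T(w)|\le Ck^Cn^{-2s/d},$$

*and for fixed weights and fixed $f$ the bias is $o(n^{-2s/d})$. In Case C the inequality holds with an additional factor $\log n$.*

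**5. The limit distribution.** The fluctuations about the mean require only (II). We study the effect of adding one observation, following the approach of [17].

Put $S=nT_n(w)$. For a set $\mathcal Y$ of $n-1$ points, let $\Delta(x,\mathcal Y)$ be the change in the sum when $x$ is added, the normalizing constants being kept fixed. Write $\Delta=\Delta(X_n,\{X_1,\dots,X_{n-1}\})$. The Efron–Stein inequality states that $\operatorname{Var}S\le nE\Delta^2$.

Let $Z_i=W(X_i)Y_{ik}$ if $p>0$, and $Z_i=1+|Y_{ik}|+|Y_{i,K+1}|$ if $p=0$. The variables $Z_i^2$ are uniformly integrable in $n$ and $k$. For $p=0$ this follows from (10). For $p>0$ it follows from (9), since $k>2p$ and so $\beta_k^{-p}/E\beta_k^{-p}$ has a bounded moment of some order above two.

Write $i\to n$ if $X_n$ is one of the first $K$ neighbours of $X_i$. By Stone's cone argument [19] there are at most $CK$ such $i$. Deleting the $l$th neighbour of $X_i$ replaces $V_{ij}$ by $V_{i,j+1}$ for $j\ge l$. Since $|\alpha_j|\le C_0/k$, telescoping shows that the $i$th term changes by at most $CZ_i/k$. Hence

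$$|\Delta|\le C\Big(Z_n+K^{-1}\sum_{i\to n}Z_i\Big).\tag{15}$$

By symmetry, $E\sum_{i\to n}\Theta(Z_i)\le KE\Theta(Z_1)$ for every $\Theta\ge0$. Jensen's inequality now shows that $\Delta^2$ is uniformly integrable and that $\operatorname{Var}S\le Cn$.

For the rest of this section the weights are fixed. Let $x$ be a Lebesgue point of $f$ with $f(x)>0$. On bounded sets the points $(nf(x))^{1/d}(X_i-x)$ converge in total variation to a unit Poisson process $\Pi$. The limits at distinct points $x$ are independent.

The effect of adding $x$ is local. Cover $R^d$ by finitely many narrow cones with apex $x$, and suppose that each contains $K+1$ points within distance $\rho$. Then the effect is determined by the points within distance $3\rho$. Hence $\Delta(x,\mathcal Y)$ converges in distribution to

$$w(x)f(x)^p\Delta_0(\Pi)\quad(p>0),\qquad\log f(x)+\Delta_0(\Pi)\quad(p=0).$$

Here $\Delta_0$ is the effect of adding the origin to $\Pi$, with $w=1$ and with $Y_{ij}$ replaced by $y_j(V_{ij})$, where

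$$y_j(v)=v^{-p}\,\Gamma(j)/\Gamma(j-p)\quad(p>0),\qquad y_j(v)=\Gamma'(j)/\Gamma(j)-\log v\quad(p=0).$$

Let $\Gamma_j$ denote a gamma variable of shape $j$. Mecke's formula gives

$$E\Delta_0=\sum\alpha_j\{Ey_j(\Gamma_j)+jE[y_j(\Gamma_j)-y_j(\Gamma_{j+1})]\}=q.$$

Let $\zeta_i$ be the martingale differences of $S$ with respect to $X_1,\dots,X_n$. Then

$$\zeta_i=h_i(X_i)-\int h_if,\qquad h_i(x)=E[\Delta(x,\{X_j:j\ne i\})\mid X_1,\dots,X_{i-1}].$$

Thus

$$E\zeta_i^2=E\Delta(X,\mathcal Y)\Delta(X,\mathcal Y')-E\Delta(X,\mathcal Y)\Delta(X',\mathcal Y').$$

The samples $\mathcal Y,\mathcal Y'$ share $i-1$ points, and everything else is independent.

Let $\Pi,\Pi_a$ be unit Poisson processes with a common component of intensity $a$ and independent remainders. Let $i/n\to a$, use the local limits and uniform integrability, and average over $i$. This gives

$$n^{-1}\operatorname{Var}S\to\sigma^2=q^2\operatorname{Var}[w(X)\varphi(f(X))]+\tau\int w^2f^{2p+1},\tag{16}$$

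where

$$\tau=\int_0^1\operatorname{Cov}(\Delta_0(\Pi),\Delta_0(\Pi_a))\,da\ge0.$$

The constant $\tau$ does not depend on $f$ or $w$.

To prove normality, let $\Omega=\{|x|\le L,\ \mathcal Mf(x)\le L\}$. Form $S^L$ by keeping $Y_{ij}$ only when $X_i\in\Omega$ and $1/L\le nV_{ij}\le L$. Inequality (15) holds for $S-S^L$ with $Z_i$ multiplied by an indicator. It is the indicator that $X_i\notin\Omega$, or that $nV_{ij}\notin[1/L,L]$ for some $j\le K+1$. By uniform integrability,

$$\lim_{L\to\infty}\limsup_{n\to\infty}n^{-1}\operatorname{Var}(S-S^L)=0.$$

For fixed $L$ the martingale differences $\zeta_i^L$ of $S^L$ are bounded. Call two points linked if both lie within $C(L/n)^{1/d}$ of a common point of $\Omega$. The set of points linked to any given point has probability $O(1/n)$.

Replace $X_l$ by an independent copy. For $i>l$ this changes $h_i^L(X_i)$ only if $X_i$ is linked to the old or the new $X_l$, and it changes $\int h_i^Lf$ by $O(1/n)$. So the change in $\sum(\zeta_i^L)^2$ has bounded second moment. By the Efron–Stein inequality, $n^{-1}\sum(\zeta_i^L)^2$ has variance $O(1/n)$.

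The martingale central limit theorem therefore applies to $S^L$ along every subsequence on which $n^{-1}\operatorname{Var}S^L$ converges. Letting $L\to\infty$, we find that $n^{-1/2}(S-ES)$ tends to $N(0,\sigma^2)$. With Theorem 1 and the identity $M^*-M_q=T_n(x-M_q)/T_n(1)$, this proves

THEOREM 2. *Fix weights satisfying (1) with $k>2p$, and assume (I) and (II). Then*

$$\{E(T_n(w)-T(w))^2\}^{1/2}\le C(n^{-1/2}+n^{-2s/d}),$$

*with an additional factor $\log n$ on the last term in Case C.*

*Suppose also that $s\ge d/4$ in Cases A and B, or that $s>d/4$ in Case C. Then $n^{1/2}(T_n(w)-T(w))$ tends to $N(0,\sigma^2)$, with $\sigma^2$ given by (16). In Case B, $n^{1/2}(M^*-M_q)$ is then asymptotically normal with mean zero and covariance matrix*

$$(q^2+\tau)\int(x-M_q)(x-M_q)'f^{2p+1}\Big/\Big(\int f^q\Big)^2.$$

Take $U=[0,1]$ and $K=k$. Then $M^*_{p,k}-M^*=\frac12\sum V_{ik}^{1-p}/\sum V_{ik}^{-p}$, the sums being over the finite spacings. For $p\ge1$ this is $O_P(1/n)$, because $(nV)^{1-p}\le1+(nV)^{-p}$. Remark (c) now yields the

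COROLLARY. *If $p>1$ and $k>2p$, then $n^{1/2}(M^*_{p,k}-M_{p+1})$ has the normal limit of Theorem 2 for every bounded unimodal density on the line, and for every density satisfying the conditions of [9].*

**6. An efficient estimate.** The excess variance $\tau$ can be removed. Let $k\to\infty$ and $k/n\to0$, with $C_0$ fixed in (2).

At a Lebesgue point $x$ with $f(x)>0$, magnify distances by $(nf(x)/k)^{1/d}$. The counting measure of the sample, divided by $k$, tends in probability to Lebesgue measure. The convergence is uniform over balls in a bounded region. By the cone argument, with probability tending to one only points in such a region are affected by adding $x$. For these points,

$$nV_{ij}=(1+o_P(1))\,j/f(x)$$

uniformly in $k\le j\le K+1$. Also uniformly in $j$, the number of points that have $x$ among their first $j$ neighbours is $j+o_P(k)$.

The new term at $x$ tends to $w(x)\varphi(f(x))$. Let $p>0$ and put $c_j=1/E(n\beta_j)^{-p}$, which is increasing in $j$ and asymptotic to $j^p$. If $x$ becomes the $l$th neighbour of $X_i$, the $i$th term changes by

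$$w(X_i)\sum_{j\ge l}\alpha_jc_j[(nV_{ij})^{-p}-(nV_{i,j+1})^{-p}],$$

the volumes being computed with $x$ present. Summation by parts and (2) show that this equals

$$p\,w(x)f(x)^p\sum_{j\ge l}\alpha_j/j+o_P(1/k),$$

uniformly in $i$. The sum over $i$ therefore tends to $p\,w(x)f(x)^p$. For $p=0$ the same calculation gives the limit $1$.

Hence $\Delta-q\,w(X_n)\varphi(f(X_n))$ tends in probability to a constant. By (15) it does so in $L^2$. The Efron–Stein inequality then shows that $S-q\sum w(X_i)\varphi(f(X_i))$ has variance $o(n)$. Combining this with Theorem 1, we have

THEOREM 3. *Assume (II), and (I) for some $s\in(d/4,s_0)$. Let the weights satisfy (1) and (2) with $C_0$ fixed, $k\to\infty$ and $\log k=o(\log n)$. Then in Cases A, B and C,*

$$nE\Big[T_n(w)-T(w)-\frac qn\sum_{i=1}^n\{w(X_i)\varphi(f(X_i))-T(w)\}\Big]^2\to0.$$

*In Case B,*

$$M^*-M_q=\frac q{n\int f^q}\sum_{i=1}^n(X_i-M_q)f(X_i)^p+o_P(n^{-1/2}).$$

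These linear terms are the efficient influence functions for the nonparametric model. Theorem 3 concerns a fixed density. The theorem of [3], which needs twice the smoothness, is uniform over its classes and allows larger $k$.

**7. Lower bounds.** It remains to see whether another estimate could do better when $s<d/4$. We use priors with matching moments, as in [15], and the perturbations of [6]. Let $\mathcal F_s$ be the class of densities for which the integrals in (I) and (II), and $1/\int f^q$, are at most a sufficiently large constant.

Let $g$ be a smooth, even, positive density that is constant near $[1,2]^d$ and proportional to a normal density for large $|x|$. Let $0\le b\le1$ be smooth, supported inside the unit cube, and equal to one on a smaller cube. Place scaled copies $b_1,\dots,b_\nu$ of $b$ on disjoint cubes of side $h$ in $[1,2]^d$. Put

$$F=g\Big(1-\sum\vartheta_ib_i\Big),\qquad f=F\Big/\int F,\qquad|\vartheta_i|\le a\le1,\quad\vartheta_i\le1-\delta.$$

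In both constructions below, $\int F\to1$ uniformly.

The difference $\chi(F/t)-\chi(g/t)$ vanishes outside the small cubes, and it vanishes identically unless $c\delta\le t\le C$. Its derivatives of order $i\le N$ are at most $C\delta^{-N}ah^{-i}$. Interpolation between orders $0$ and $N$ gives

$$\mathcal E_s(f)\le C+C\delta^{-2N}a^2\nu h^{d-2s}.\tag{17}$$

We may observe a Poisson process of intensity $2nF$ in place of the sample, since with probability tending to one it supplies $n$ independent observations from $f$. On one small cube, the likelihood ratios $L_\vartheta$ relative to $\vartheta=0$ satisfy

$$E_0L_\vartheta L_{\vartheta'}=e^{\lambda\vartheta\vartheta'},\qquad\lambda\le Cnh^d.\tag{18}$$

Suppose first that $p$ is not a positive integer. Take

$$a=1,\quad h=n^{-1/d},\quad m=[\log n],\quad\delta=m^{-2q-1},\quad\nu=[\delta^{2N}h^{2s-d}].$$

Then (17) is bounded. The error of best uniform approximation to $t\varphi(t)$ on $[0,1]$ by polynomials of degree $m$ is at least $cm^{-2q}$; see [20], Chapter 7. The same holds on $[\delta,1]$, since an affine change of interval alters the function by $O(\delta\log(1/\delta))$.

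By Chebyshev's alternation theorem, this error is attained by a signed measure of variation one that is a multiple of a divided difference of order $m+1$. Put $t=1-\vartheta$. Twice the positive and negative parts of the measure are then two priors on $[0,1-\delta]$ with the same first $m$ moments. Draw the $\vartheta_i$ independently from one prior or from the other.

By (18), the squared $L^2$ distance between the two mixed likelihood ratios on a cube is at most $\sum_{j>m}\lambda^j/j!$. This is smaller than every power of $1/n$. The total variation distance between the two full experiments therefore tends to zero.

Consider

$$B_0=\int F,\qquad B_1=\int F\varphi(F),\qquad B_2=\int x_1F^q,$$

the last only in Case B. The means of $B_0$ agree under the two priors. The $(m+1)$st derivative of $t\varphi(t)$ has constant sign, so the differences of the means of $F(x)\varphi(F(x))$ have one sign for all $x$. Restricting to the sets where $b_i=1$, we see that the means of $B_1$ differ by at least $c\nu h^dm^{-2q}$. The means of $B_2$ differ by between one and two times as much as those of $B_1$. All three standard deviations are $O(ah^d\nu^{1/2})$, which is negligible in comparison.

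The parameters to be estimated are $B_1/B_0^q$ in Case A and $B_1/B_0-\log B_0$ in Case C. In Case B the first coordinate of $M_q$ is $B_2/B_1$, and $B_2\to0$. In each case the two priors separate the parameter by at least $c\nu h^dm^{-2q}$, with probability tending to one. An estimate with error below half this separation would distinguish the two experiments.

For arbitrary $p$, take instead $h=cn^{-2/(4s+d)}$, $a=h^s$, $\delta=\frac12$, and $\nu$ of order $h^{-d}$. Again (17) is bounded. Compare $\vartheta_i=0$ with independent symmetric signs $\vartheta_i=\pm a$. By (18) the chi-square divergence is $(\cosh\lambda a^2)^\nu-1$, which is small when $c$ is small. By strict convexity of $t\varphi(t)$, the means of $B_1$ differ by at least $ca^2$. The standard deviations are $o(a^2)$, and the rest of the argument is unchanged. We have proved

THEOREM 4. *Let $0<s<d/4$. Let $\psi(f)$ be $T(1)$ in Cases A and C, and $M_q$ in Case B. For all large $n$ and every estimate $\psi_n$,*

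$$\sup_{f\in\mathcal F_s}P(|\psi_n-\psi(f)|\ge\epsilon_n)\ge\tfrac14.$$

*For every $p$ allowed in these cases one may take $\epsilon_n=cn^{-4s/(4s+d)}$. If $p$ is not a positive integer, and in particular for entropy, one may take $\epsilon_n=cn^{-2s/d}(\log n)^{-C}$.*

Thus no method can lower the threshold $d/4$. Below it, for entropy and non-integer $p$, Theorems 2 and 4 show that the minimax rate on $\mathcal F_s$ is $n^{-2s/d}$ up to logarithmic factors. It is attained by a direct estimate that does not depend on $s$.

We have not determined the logarithmic factors. For positive integer $p$ we make no claim of optimality below the threshold, and for $\int f^2$ faster estimates are known [5], [8].
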